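\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence of the maximum of the characteristic polynomial\\ of unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_t$ be Brownian motion on $U(n)$ at equilibrium. We prove that the maximum of $\log|\det(1-e^{-i\theta}U_t)|$ over all angles and all times in a fixed interval, centred by $\sqrt2\log n-\frac{3}{4\sqrt2}\log\log n$, converges in distribution as $n\to\infty$. The limit is a Gumbel variable shifted by the logarithm of the mass of the critical multiplicative chaos of the Gaussian free field on the cylinder. This is the space-time form of the Fyodorov--Hiary--Keating conjecture. We also prove that for every $\gamma>2\sqrt2$ the suitably normalised $\gamma$-th power of the modulus of the characteristic polynomial converges to a purely atomic measure, which complements the subcritical theorem of Bourgade and Falconet.
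\end{abstract}

\section{Introduction}

Fyodorov, Hiary and Keating \cite{FHK} conjectured that for a Haar unitary matrix $U$ of size $n$, the maximum over $\theta$ of $\log|\det(1-e^{-i\theta}U)|$, centred by $\log n-\frac34\log\log n$, has a limit law. The leading order was proved by Arguin, Belius and Bourgade \cite{ABB}, the second order by Paquette and Zeitouni \cite{PZ1}, tightness by Chhaibi, Madaule and Najnudel \cite{CMN}, and convergence in distribution by Paquette and Zeitouni \cite{PZ2}. See \cite{LNPZ} for the associated critical chaos.

When the matrix performs a Brownian motion, its characteristic polynomial becomes a field on a cylinder. Its logarithm tends to a two-dimensional Gaussian free field, in a weak sense by work of Spohn \cite{Spohn} and in Sobolev spaces by work of Forkel and Sauzedde \cite{FS}. Bourgade and Falconet \cite{BF} showed that its subcritical powers converge to Liouville measures, and deduced the leading order of the maximum. Keles \cite{Keles} treated the Hermitian analogue. We know of no published result on the space-time maximum beyond the leading order.

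In this paper we determine the limit law of this maximum, together with the limits of all supercritical powers.

The static results of \cite{CMN,PZ2} rest on the Szeg\H{o} recursion, which describes one matrix at a time. We instead apply Gaussian elimination to all the matrices $1-e^{-i\theta}U_t$ simultaneously. For a single Haar matrix this gives the independent pivots of Neretin \cite{Neretin} and of Bourgade, Hughes, Nikeghbali and Yor \cite{BHNY}, see also \cite{BNN}. The last $L$ pivots form a non-Gaussian microscopic field, which affects the maximum at order one. We show that all the other pivots can be replaced by a Gaussian field \emph{independent} of the last $L$, at a cost $O(L^{-1/5})$ which is uniform in $n$. The problem then reduces to the theorem of Biskup and Louidor on the discrete Gaussian free field, and no barrier estimate is needed for the matrix model.

The replacement uses Gaussian interpolation as in spin glass theory \cite{Tal}, Stein's identity for linear functions on $U(n)$ as in \cite{Meckes}, and a displacement of the eigenvalues as in the method of loop equations \cite{Joh,BF}. A reduction of a non-Gaussian maximum to a Gaussian one, by a different method, appears in \cite{BH}.

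\subsection{Context}

Let $(U_t)_{t\in\R}$ be stationary Brownian motion on $U(n)$, normalised as in Section \ref{sec:UBM}. Fix $T>0$ and let $\Omega=[0,T]\times\R/2\pi\mathbb Z$. For $x=(t,\theta)$ and $y=(t',\theta')$ put
\[
p_n(x)=\det(1-e^{-i\theta}U_t),\qquad q(x,y)=e^{-|t-t'|+i(\theta-\theta')}.
\]
The Gaussian free field $h$ on the cylinder is the centred field with covariance $-\frac12\log|1-q|$. Its critical exponent is $\gamma_c=2\sqrt2$.

\begin{theorem}[Forkel, Sauzedde \cite{FS}]
For $0<s<\frac12$ and $\eps>s$, the field $\log|p_n|$ converges in distribution to $h$ in $H^s([0,T])\otimes H_0^{-\eps}(S^1)$.
\end{theorem}

\begin{theorem}[Bourgade, Falconet \cite{BF}]
For $0<\gamma<\gamma_c$, the measure $|p_n|^\gamma dx/\E|p_n|^\gamma$ converges in distribution to the multiplicative chaos of $h$ with parameter $\gamma$.
\end{theorem}

Our results involve the critical chaos
\begin{equation}\label{eq:crit}
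\M(dx)=\lim_{\eps\to0}\sqrt{\log(1/\eps)}\;\eps^2e^{\gamma_ch_\eps(x)}dx,
\end{equation}
where $h_\eps$ is the circle average. Locally $h$ is a Dirichlet free field plus a continuous function, so this limit exists in probability. It has no atoms, charges every open set, and does not charge a given Lebesgue null set \cite{DRSV,Powell}. Let
\[
m_n=\sqrt2\log n-\frac3{4\sqrt2}\log\log n .
\]

\begin{theorem}[Main Result]\label{thm:main}
There is a constant $c\in(0,\infty)$ such that for every $T>0$, every continuous $u:\Omega\to\R$ and every $z\in\R$,
\[
\lim_{n\to\infty}\PP\Big(\max_\Omega\big(\log|p_n|+u\big)\le m_n+z\Big)
=\E\exp\Big(-c\,e^{-\gamma_cz}\int_\Omega e^{\gamma_cu}\,d\M\Big).
\]
In particular $\max_\Omega\log|p_n|-m_n$ converges in distribution to $\gamma_c^{-1}(\mathcal G+\log c\M(\Omega))$, where $\mathcal G$ is a standard Gumbel variable independent of $\M$.
\end{theorem}

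We deduce this from the following description of the supercritical phase.

\begin{theorem}[Freezing]\label{thm:freeze}
Let $\gamma>\gamma_c$ and $\mu_{n,\gamma}(dx)=n^2e^{-\gamma m_n}|p_n(x)|^\gamma dx$. There is $c(\gamma)\in(0,\infty)$ such that for every $T>0$ and every continuous $f:\Omega\to[0,\infty)$,
\[
\lim_{n\to\infty}\E e^{-\mu_{n,\gamma}(f)}=\E\exp\Big(-c(\gamma)\int_\Omega f^{\gamma_c/\gamma}\,d\M\Big).
\]
\end{theorem}

Given $\M$, the limit is a stable random measure of index $\gamma_c/\gamma$. Hence the probability measure on $\Omega$ proportional to $|p_n|^\gamma$ converges to an atomic measure. Its weights are Poisson--Dirichlet with parameter $\gamma_c/\gamma$, and its atoms are independent samples from $\M/\M(\Omega)$. For Gaussian fields this picture was proved in \cite{MRV,BL1}.

\begin{remark}
We do not compute $c$ or $c(\gamma)$. We treat only the real part of $\log p_n$, and only the process at equilibrium.
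\end{remark}

We will need the following result. Let $\D\subset\R^2$ be an open disc centred at $0$. Let $h^\D$ be the Dirichlet free field in $\D$, with covariance $-\frac12\log|x-y|+O(1)$, and let $\M^\D$ be its chaos \eqref{eq:crit}. Let $\varphi^N$ be the discrete free field with zero boundary values on a lattice approximation of $N\D$, scaled to have variance $\frac12\log N+O(1)$ in the bulk.

\begin{theorem}[Biskup, Louidor \cite{BL1,BL2}]\label{thm:BL}
Let $r_N\to\infty$ with $r_N/N\to0$. Consider the triples
$\big(z/N,\ \varphi^N_z-m_N,\ (\varphi^N_z-\varphi^N_{z+w})_{w\in\mathbb Z^2}\big)$,
where $z$ runs over the points at which $\varphi^N$ is maximal within distance $r_N$. They converge in distribution to a point process $(x_j,y_j,\phi_j)_j$ which, given $\M^\D$, is Poisson with intensity $c'\M^\D(dx)\,e^{-\gamma_cy}dy\,\pi(d\phi)$, for a constant $c'>0$ and a deterministic probability measure $\pi$. For $\gamma>\gamma_c$, the measure $\sum_ze^{\gamma(\varphi_z^N-m_N)}\delta_{z/N}$ converges in distribution to the finite measure $\sum_{j,w}e^{\gamma(y_j-\phi_j(w))}\delta_{x_j}$.
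\end{theorem}

Comparing the two statements, we see that with high probability all but a small part of this mass lies within bounded lattice distance of a bounded number of the highest local maxima.

\section{Mathematical Preliminaries}

For a matrix $M$, we write $\|M\|$ for the operator norm, $\|M\|_2$ for the Hilbert--Schmidt norm, and
\[
\|M\|_*^2=|\Tr M|^2+\|M\|_2^2 .
\]
Scalars are identified with multiples of the identity.

\subsection{Unitary Brownian motion}\label{sec:UBM}

As in \cite{BF,FS}, $dU_t=\sqrt2\,U_t\,d\beta_t-U_t\,dt$, where $\beta$ is Brownian motion on the skew-Hermitian matrices for the scalar product $n\Tr(AB^*)$. The stationary process is reversible, and its law is invariant under $U_t\mapsto VU_tW$ for unitary $V,W$. The increments $(U_0^*U_t)_{t\ge0}$ are independent of $(U_t)_{t\le0}$, and their law is invariant under conjugation. The generator acts on the isotypic component of $L^2(U(n))$ with highest weight $\lambda$ as multiplication by $-c_\lambda$, where
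\begin{equation}\label{eq:casimir}
c_\lambda=\frac1n\sum_{j}\lambda_j^2+\frac1n\sum_{j<n}j(n-j)(\lambda_j-\lambda_{j+1}).
\end{equation}
The martingale part of $\Tr U_0^*U_t$ has quadratic variation $2t$, so
\begin{equation}\label{eq:trace}
\|\Tr U_0^*U_t-ne^{-t}\|_{L^p}\le C_p\sqrt t .
\end{equation}

\subsection{Schur complements}

Write $B\in U(N)$ as $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$, with $a$ of size $k=N-N'$. When $1-a$ is invertible, put
\[
S_{N'}(B)=d+c(1-a)^{-1}b,\qquad \Psi=(1-a)^{-1}b,\qquad J(B)=\begin{pmatrix}\Psi\\1\end{pmatrix}.
\]
With $S=S_{N'}(B)$ we have $BJ=\binom\Psi S$, so $S$ is unitary. Also $\det(1-B)=\det(1-a)\det(1-S)$, and $(1-S)^{-1}$ is the lower right corner of $(1-B)^{-1}$. In particular $S_{N''}\circ S_{N'}=S_{N''}$. Applying $B^*$ to $BJ$ gives $c(1-a)^{-1}=S\Psi^*$, that is $(c(1-a)^{-1},1)B=SJ^*$. It follows that for unitary $g$,
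\begin{equation}\label{eq:diff}
S_{N'}(B)^*S_{N'}(Bg)-1=J(B)^*(g-1)J(Bg).
\end{equation}
Hence the variation $Be^{isM}$, with $M$ Hermitian, induces to first order the variation $Se^{isM'}$, where
\begin{equation}\label{eq:tangent}
M'=J^*MJ,\qquad \Tr M'=\Tr M-2\Im\tfrac{d}{ds}\log\det(1-a).
\end{equation}
The second identity comes from $\det(-S)=\det(-B)\,\overline{\det(1-a)}/\det(1-a)$.

For each \emph{level} $N\le n$ we define, almost surely for each $x$,
\[
B_N(x)=S_N(e^{-i\theta}U_t),\qquad a_N(x)=B_N(x)_{11},\qquad Y_N(x)=\sum_{N<\ell\le n}\log|1-a_\ell(x)| .
\]
Then $\log|p_n|=Y_N+\log|\det(1-B_N)|$.

The group $U(N)^2$ acts on paths by $U_t\mapsto(1\oplus V)U_t(1\oplus W)$, and this action preserves their law. It fixes $a_\ell(x)$ for $\ell>N$ and sends every $B_N(x)$ to $VB_N(x)W$. Let $\F_N$ be the $\sigma$-algebra of invariant events. It increases as $N$ decreases, and conditioning on $\F_N$ means averaging over independent Haar matrices $V,W$. Thus for fixed $x$, the matrix $B_N(x)$ is Haar distributed and independent of $\F_N$, and the pivots $a_\ell(x)$ are independent.

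A pair $(B,M)$ of $N\times N$ matrix-valued functions of the path, with $B$ unitary, is \emph{equivariant at level $N$} if the action sends it to $(VBW,W^*MW)$.

\subsection{Estimates for Haar measure}

For $\F_N$-measurable $\eps$, we write $\xi=O_N(\eps)$ if, for each $p$, we have $\E[|\xi|^p\mid\F_N]\le C_p\eps^p$ whenever all the levels involved exceed a threshold depending only on $p$. The constants never depend on $n$ or on the points $x,y$. Such estimates can be added, multiplied and nested.

If $e,v$ are independent uniform unit vectors of $\mathbb C^N$ and $M$ is fixed, then in the same sense
\begin{equation}\label{eq:sphere}
v^*Me=O\Big(\frac{\|M\|_2}N\Big),\quad e^*Me=O\Big(\frac{\|M\|_*}N\Big),\quad |Me|=O\Big(\frac{\|M\|_2}{\sqrt N}\Big),\quad \frac1{1-v^*e}=O(1).
\end{equation}
Moreover $\E|1-v^*e|^s=1+s^2/(4N)+O(N^{-2})$, locally uniformly in $s>-1$.

We group the levels into blocks. \emph{Block $j$} leads from $N=\min(j^2,n)$ to $N'=(j-1)^2<n$, so $k=N-N'\le2\sqrt N$. The $k\times k$ corner $a$ of $B_N(x)$ satisfies
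\begin{equation}\label{eq:corner}
\|a\|_2+\|(1-a)^{-1}\|=O_N(1).
\end{equation}
Indeed, $\det(1-a^*a)$ is a product of independent $\mathrm{Beta}(N-k-m+1,k)$ variables, $1\le m\le k$. Its moment of order $-p$ is therefore at most $\exp(C_pk^2/N)$, and both terms in \eqref{eq:corner} are at most $2/\det(1-a^*a)$.

Give $U(N)$ the Hilbert--Schmidt metric. By \eqref{eq:casimir} its Laplacian has spectral gap $N$, and real-linear functions $l$ of the entries are eigenfunctions with eigenvalue $-N$. For $p\ge2$ and $F$ in the Sobolev space $W^{1,p}$, this gives
\begin{equation}\label{eq:ibp}
\|F-\E F\|_{L^p}\le C_pN^{-1/2}\|\nabla F\|_{L^p},\qquad \E[lF]=N^{-1}\E[\nabla l\cdot\nabla F].
\end{equation}

\subsection{Quantities nearly conserved by the elimination}

\begin{lemma}\label{lem:tangent}
Let $(B,M)$ be equivariant at level $N$. Put $M_N=M$ and $M_{\ell-1}=J_\ell^*M_\ell J_\ell$, where $J_\ell=J(S_\ell B)$ is taken with $k=1$. For $p\ge2$ and $\ell$ large in terms of $p$,
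\[
\E\big[\|M_{\ell-1}\|_*^p\mid\F_\ell\big]\le(1+C_p\ell^{-2})\|M_\ell\|_*^p .
\]
In particular $\|M_\ell\|_*=O_N(\|M\|_*)$. If $M$ is Hermitian, the derivatives
$d_\ell=\frac d{ds}\big|_{s=0}\log|1-S_\ell(Be^{isM})_{11}|$
are martingale differences for decreasing $\ell$, and $d_\ell=O_N(\|M\|_*/\ell)$.
\end{lemma}

\begin{proof}
The pair $(S_\ell B,M_\ell)$ is equivariant at level $\ell$. Write $M=M_\ell$, let $e$ be the first basis vector, and let $v^*$ be the first row of $S_\ell B$. Given $\F_\ell$, after a conjugation, we may regard $M$ as fixed and $e,v$ as independent uniform unit vectors. Direct multiplication gives
\[
J_\ell J_\ell^*=1+R,\qquad R=\frac{ev^*}{1-v^*e}+\frac{ve^*}{1-e^*v}.
\]
Averaging over the phase of $v$ shows that $R$ has mean zero. Now
\[
\|M_{\ell-1}\|_*^2=|\Tr M(1+R)|^2+\Tr M(1+R)M^*(1+R)=\|M\|_*^2(1+\eta_1+\eta_2),
\]
with $\eta_1$ linear and $\eta_2$ quadratic in $R$. By \eqref{eq:sphere}, $\eta_1$ is centred and $O_\ell(1/\ell)$, and $\eta_2=O_\ell(\ell^{-2})$. The first claim follows from $(1+\eta)^{p/2}\le1+p\eta/2+C_p(\eta^2+|\eta|^p)$. Finally $d_\ell=\Im\big(v^*Me/(1-v^*e)\big)$ is $\F_{\ell-1}$-measurable, centred by the same phase average, and $O_\ell(\|M_\ell\|_2/\ell)$.
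\end{proof}

\begin{lemma}\label{lem:rot}
In block $j$, under the variation $M=1/N$ of $B_N(x)$,
\[
\tfrac d{ds}\log\det(1-a)=O_N(j^{-3/2}),\qquad \|M'-1/N'\|_*=O_N(j^{-3/2}).
\]
\end{lemma}

\begin{proof}
The derivative is $-\frac iN\Tr(1-a)^{-1}a=O_N(\sqrt k/N)$ by \eqref{eq:corner}. By \eqref{eq:tangent} this also bounds $\Tr M'-1$. Moreover $M'-1/N'=\Psi^*\Psi/N-k/(NN')$, and $\|\Psi^*\Psi\|_2\le\sqrt k\|(1-a)^{-1}\|^2$.
\end{proof}

The covariance of the pivots at $x$ and $y$ is governed by the overlap
\[
\tau_N=\frac1N\Tr B_N(x)^*B_N(y),\qquad\text{which we compare with}\qquad q_N=\frac{Nq}{n-(n-N)q}.
\]

\begin{lemma}\label{lem:overlap}
Let $N_m=\min(2^mN,n)$, for $m$ running from $1$ until $N_m=n$. Then
\[
\tau_N-q_N=\xi_0+\sum_m\xi_m+O(1/N),
\]
where $\xi_m=O_{N_m}(N_m^{-1/2})$, $\|\xi_0\|_{L^p}\le C_pn^{-1/2}$, and the last bound is deterministic.
\end{lemma}

\begin{proof}
For $N\le\ell\le n$ let
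\[
K_\ell=\ell(1-\tau_\ell),\qquad w_\ell=1+(N+1)\Big(\frac1{K_\ell+1}-\frac1{\ell+1}\Big).
\]
Since $|\tau_\ell|\le1$, we have $\Re K_\ell\ge0$, $\Re w_\ell\ge\frac12$ and $(N+1)/|K_\ell+1|\le3|w_\ell|$.

Fix $\ell>N$ and write $A=B_\ell(y)$, $B=B_\ell(x)$, $a=A_{11}$, $b=\overline{B_{11}}$, $K=K_\ell$. The matrix $1\oplus S_{\ell-1}A$ equals $A+(A-1)ee^*(A-1)/(1-a)$, and similarly for $B$. These perturbations have rank one and norm at most $2$, so $|K_{\ell-1}-K|\le4$. Multiplying out,
\[
K_{\ell-1}-K=-\frac{(1-AB^*)_{11}(1-B^*A)_{11}}{(1-a)(1-b)}+\frac{((1-AB^*)A)_{11}}{1-a}+\frac{(B^*(1-AB^*))_{11}}{1-b}.
\]
Given $\F_\ell$, the last two terms are centred by phase invariance. The two factors in the first numerator depend on $V$ and on $W$ respectively, so they are independent, each with mean $K/\ell$. Also $\|1-AB^*\|_*^2=|K|^2+2\Re K\le|K+1|^2\le9\ell^2$, and $a,b=O_\ell(\ell^{-1/2})$. By \eqref{eq:sphere}, the ratio $\eta=(K_{\ell-1}-K)/(K+1)$ therefore satisfies
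\[
\eta=O_\ell(1/\ell),\qquad \E[\eta\mid\F_\ell]=-K/\ell^2+O(\ell^{-3/2}),\qquad |1+\eta|^{-1}\le5 .
\]
Consequently $\zeta=(1+\eta)^{-1}-1-(K+1)/(\ell(\ell+1))$ is $O_\ell(1/\ell)$ and has conditional mean $O(\ell^{-3/2})$. We have $w_{\ell-1}=w_\ell(1+\omega\zeta)$, where $\omega=(N+1)/((K+1)w_\ell)$ is $\F_\ell$-measurable and $|\omega|\le3$. Hence
\[
\frac1{w_\ell}-\frac1{w_{\ell-1}}=\frac{\omega\zeta}{w_\ell}-\frac{\omega^2\zeta^2}{w_{\ell-1}}
\]
satisfies the same two bounds as $\zeta$. Let $\xi_m$ be the sum of these increments over $N_{m-1}<\ell\le N_m$, with $N_0=N$. Burkholder's inequality gives $\xi_m=O_{N_m}(N_m^{-1/2})$.

It remains to identify the two ends. We have $1-1/w_N=N\tau_N/(N+1)$. Replacing $K_n$ by $\tilde K=n(1-q)$ turns $1-1/w_n$ into $q_N+O(1/N)$, because $|n-(n-N)q|\ge N$. This replacement costs at most $6|K_n-\tilde K|/|\tilde K+1|$, which is $O(n^{-1/2})$ in $L^p$ by \eqref{eq:trace} and $|\tilde K+1|\ge1+n(1-e^{-|t-t'|})$.
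\end{proof}

For real $0<N\le n$, put
\begin{equation}\label{eq:Gamma}
\Gamma_N(x,y)=-\tfrac12\log\big(1-(1-N/n)q(x,y)\big),\qquad\text{so that}\qquad \partial_N\Gamma_N=-\frac{q_N}{2N}.
\end{equation}
For $N'<N$, the kernel $\Gamma_{N'}-\Gamma_N$ is a power series in $q$ with nonnegative coefficients, so it is positive definite. We can therefore take centred Gaussian fields $G_N$ with covariance $\Re\Gamma_N$, with independent increments as $N$ decreases from $n$, and independent of $(U_t)$. They are continuous, and smooth in $\theta$.

\section{Proof of the main result Theorem \ref{thm:main}}

We first prove Theorem \ref{thm:freeze}, using three propositions which are proved in Sections \ref{sec:replace}--\ref{sec:gauss}. Theorem \ref{thm:main} then follows by letting $\gamma\to\infty$.

Fix $\gamma>\gamma_c$ and an integer $L_0$, large in terms of $\gamma$. For a perfect square $L>L_0$ and $\delta\in(0,1)$, define the microscopic field
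\[
D(x)=\sum_{L_0<\ell\le L}\log|1-a_\ell(x)|+\tfrac12\log\big(|\det(1-B_{L_0}(x))|^2+\delta^2\big).
\]
It is a fixed function of $B_L(x)$ which is integrable, bounded above and almost everywhere continuous. The sum $D+Y_L$ does not depend on $L$, and for $\delta=0$ it would equal $\log|p_n|$. For a field $H$, let $\mu[H]=n^2e^{\gamma(H-m_n)}dx$.

\begin{proposition}\label{prop:replace}
For smooth $f>0$ there is a constant $C$, independent of $L$ and of $n>L$, such that
\[
\sup_{\lambda>0}\big|\E e^{-\lambda\mu[D+Y_L](f)}-\E e^{-\lambda\mu[D+G_L](f)}\big|\le CL^{-1/5}.
\]
\end{proposition}

\begin{proposition}\label{prop:local}
Fix $L$. The finite-dimensional distributions of $(B_L(x/n))_{x\in\R^2}$ converge as $n\to\infty$. If the time coordinates of deterministic points $x^n_1,\dots,x^n_m$ stay a positive distance apart, then the fields $B_L(x^n_j+\cdot/n)$ converge jointly, in the same sense, to independent copies of the limit.
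\end{proposition}

Let $\mathcal N$ be a finite, almost surely nonzero random measure on $\Omega$ or on a closed rectangle. We say that a sequence $\mu_n$ \emph{freezes over $\mathcal N$} if there is $c\in(0,\infty)$ such that $\E e^{-\mu_n(f)}\to\E\exp(-c\,\mathcal N(f^{\gamma_c/\gamma}))$ for all smooth $f>0$. This is convergence in distribution of random measures, so it extends to all continuous $f\ge0$.

\begin{proposition}\label{prop:gauss}
For fixed $L$ and $\delta$, the sequence $\mu[D+G_L]$ freezes over $\M$.
\end{proposition}

\begin{lemma}\label{lem:closure}
Suppose that $(\mu_n^j)_n$ freezes over $\mathcal N$ for each $j$, and that for all smooth $f>0$,
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\sup_{\lambda>0}\big|\E e^{-\lambda\mu_n(f)}-\E e^{-\lambda\mu^j_n(f)}\big|=0 .
\]
Then $(\mu_n)$ freezes over $\mathcal N$.
\end{lemma}

\begin{proof}
Let $c_j$ be the constants and $\mathcal L(s)=\E e^{-s\mathcal N(1)}$. The hypothesis gives $\sup_s|\mathcal L(c_js)-\mathcal L(c_{j'}s)|\to0$ as $j,j'\to\infty$. Since $\mathcal L$ is strictly decreasing, taking $s=1/c_j$ shows that $c_{j'}/c_j\to1$. So $c_j$ converges in $(0,\infty)$, and the claim follows.
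\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
By Propositions \ref{prop:replace} and \ref{prop:gauss} and Lemma \ref{lem:closure} with $L\to\infty$, the sequence $\mu[D+Y_L]$ freezes over $\M$ for each $\delta$. Let $v=|\det(1-B_{L_0})|\le2^{L_0}$, and let $\nu$ be the probability measure proportional to $fe^{\gamma Y_{L_0}}dx$. By Jensen's inequality,
\[
1\le\frac{\mu[D+Y_L](f)}{\mu_{n,\gamma}(f)}=\frac{\nu((v^2+\delta^2)^{\gamma/2})}{\nu(v^\gamma)}\le1+C\delta e^{-\gamma\nu(\log v)}.
\]
As $\nu$ is $\F_{L_0}$-measurable, $\E|\nu(\log v)|$ is bounded in $n$. So the ratio tends to $1$ in probability as $\delta\to0$, uniformly in $n$, and Lemma \ref{lem:closure} applies again. Test functions supported in a shorter time interval show that $c(\gamma)$ does not depend on $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $X_n=\max_\Omega(\log|p_n|+u)-m_n$ and $\Phi_{n,\gamma}=\gamma^{-1}\log\mu_{n,\gamma}(e^{\gamma u})$. Note that $3>\gamma_c$. For $\gamma\ge3$,
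\begin{equation}\label{eq:up}
\gamma\Phi_{n,\gamma}\le(\gamma-3)X_n+3\Phi_{n,3}.
\end{equation}

For a converse we show that a high value persists for a time of order $1/n$. Let $P_t(w)=\det(1-wU_t)$, let $\|P_t\|_\infty$ be its maximum modulus on $|w|=1$, and let $\partial=w\,d/dw$. Bernstein's inequality says that $\|\partial P\|_\infty\le n\|P\|_\infty$ for polynomials of degree at most $n$. By \eqref{eq:casimir} for the exterior powers, $P_t(w)$ has drift $-n^{-1}\partial(n+1-\partial)P_t(w)$, which is at most $3n\|P_t\|_\infty$ in modulus. If $\lambda_j$ are the eigenvalues of $U_t$, its quadratic variation grows at rate
\[
\frac2n|P_t(w)|^2\sum_j|1-w\lambda_j|^{-2}=\frac2n\big|P_t\,\partial^2P_t-(\partial P_t)^2\big|(w)\le4n\|P_t\|_\infty^2 .
\]

Let $\eps,s\in(0,1)$ with $\eps$ small, let $z\in\R$, and put $A=e^{m_n+z}$. Let $\sigma$ and $\sigma'$ be the first times at which $\max_\theta|p_n|e^u$ is at least $A$ and at least $2A$, each capped at $T$. Let $\theta_\sigma$ be a maximiser at time $\sigma$. Before $\sigma'$ we have $\|P_t\|_\infty\le CA$. By Doob's inequality, outside an event of probability $Cs/\eps^2$, the process $p_n(t,\theta_\sigma)$ moves by at most $\eps A$ during $[\sigma,\min(\sigma+s/n,\sigma')]$.

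Suppose in addition that $X_n\in[z,z+\eps]$ and $\sigma\le T-s/n$. Bernstein's inequality then gives $|p_n|e^u\ge(1-C\eps)A$ on a rectangle of area $s\eps/n^2$, for $n$ large in terms of $\eps,u,T$. If $\sigma>T-s/n$, we apply the same argument to the reversed process.

Use this for all $z\in\eps\mathbb Z$, with $s$ replaced by $se^{-|z|}$. Outside an event of probability $C_\eps s$, we obtain
\begin{equation}\label{eq:down}
\Phi_{n,\gamma}\ge X_n-C\eps-\gamma^{-1}\big(|X_n|+\log(1/s\eps)\big)\qquad\text{for all }\gamma\ge3 .
\end{equation}
By Theorem \ref{thm:freeze}, each sequence $(\Phi_{n,\gamma})_n$ is tight. Then \eqref{eq:up} with $\gamma=4$ and \eqref{eq:down} with $\gamma=3$ show that $(X_n)$ is tight. The same two inequalities now show that $X_n-\Phi_{n,\gamma}\to0$ in probability, as $n\to\infty$ and then $\gamma\to\infty$.

For an independent standard Gumbel variable $\mathcal G$, Theorem \ref{thm:freeze} gives
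\[
\PP(\Phi_{n,\gamma}+\mathcal G/\gamma\le z)=\E\exp\big(-e^{-\gamma z}\mu_{n,\gamma}(e^{\gamma u})\big)\longrightarrow\E\exp\big(-c(\gamma)e^{-\gamma_cz}\M(e^{\gamma_cu})\big).
\]
These limit laws are the translates of a single continuous law by $\gamma_c^{-1}\log c(\gamma)$. As $\gamma\to\infty$ they converge to every subsequential limit of $X_n$. Hence $c(\gamma)$ tends to some $c\in(0,\infty)$, and $X_n$ has the stated limit.
\end{proof}

\section{Replacing the coarse field by an independent Gaussian field}\label{sec:replace}

We prove Proposition \ref{prop:replace}. Constants here may depend on $\gamma,L_0,\delta,f,T$, but not on $n,L,\lambda$ or $\alpha$. For $\alpha\in[0,\pi/2]$ let
\[
H=D+\cos\alpha\,Y_L+\sin\alpha\,G_L,\qquad Z=\lambda\mu[H](f).
\]
Let $\langle\cdot\rangle$ denote the average over independent points $x,y$ with density proportional to $fe^{\gamma H}$, and put $[\![\xi]\!]=(\E\langle|\xi(x,y)|^2\rangle)^{1/2}$. We enlarge $\F_N$ by the fields $G_\ell$, $\ell\ge N$, which changes none of the estimates above.

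The average $\langle\cdot\rangle$ selects very atypical points. The next lemma shows that the effect of this selection on the randomness below level $N$ is only a small power of $N$, however large $n$ is.

\begin{lemma}\label{lem:gibbs}
Let $L\le N\le n$ and let $\eps$ be deterministic. If $\xi(x,y)=O_N(\eps)$, then $[\![\xi]\!]\le CN^{1/100}\eps$. Only one moment of $\xi$ is used, of an order depending on $\gamma$ alone. For $N=n$, an unconditional moment bound suffices.
\end{lemma}

\begin{proof}
Let $H_N=\cos\alpha\,Y_N+\sin\alpha\,G_N$ and $w=e^{\gamma(H-H_N)}$. Let $\nu$ be the $\F_N$-measurable probability measure proportional to $fe^{\gamma H_N}dx$. Each $w(x)$ is independent of $\F_N$. By the independence of the pivots, $\E w(x)^s\le C_sN^{\gamma^2s^2}$ for $\gamma s\ge-\frac12$. For $r\ge2$,
\[
\langle|\xi|^2\rangle\le\langle|\xi|^{2r}\rangle^{1/r}=\big(\nu^{\otimes2}(|\xi|^{2r}w\otimes w)\big)^{1/r}\,\nu(w)^{-2/r}.
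\]
The Cauchy--Schwarz and Jensen inequalities, followed by conditioning on $\F_N$, give
\[
\E\langle|\xi|^2\rangle\le\big(\E\,\nu^{\otimes2}(|\xi|^{2r}w\otimes w)\big)^{1/r}\big(\E\,\nu(w^{-4/r})\big)^{1/2}\le C\eps^2N^{8\gamma^2/r+8\gamma^2/r^2}.
\]
This uses the moment of $\xi$ of order $4r$. Take $r=800\gamma^2$. For $N=n$ the measure $\nu$ is deterministic.
\end{proof}

The integer $L_0$ is chosen so that the finitely many types of estimate $O_N(\cdot)$ used below hold for this moment at all levels from $L_0$ on.

\begin{proof}[Proof of Proposition \ref{prop:replace}]
We have
\[
\frac d{d\alpha}\E e^{-Z}=-\gamma\,\E\big[Ze^{-Z}\langle\cos\alpha\,G_L-\sin\alpha\,Y_L\rangle\big].
\]
For a possibly random kernel $\xi$, define
\[
\mathcal I(\xi)=\gamma\,\E\big[Ze^{-Z}\langle\xi(x,x)\rangle-Z^2e^{-Z}\langle\xi(x,y)\rangle\big].
\]
Gaussian integration by parts gives $\E[Ze^{-Z}\langle G_L\rangle]=\sin\alpha\,\mathcal I(\Re\Gamma_L)$. So it suffices to prove
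\begin{equation}\label{eq:goal}
\E[Ze^{-Z}\langle Y_L\rangle]=\cos\alpha\,\mathcal I(\Re\Gamma_L)+O(L^{-1/5}).
\end{equation}
The factors $Ze^{-Z}$ and $Z^2e^{-Z}$ are bounded, and all the estimates below also hold for the restrictions of the kernels to $y=x$. Sums over $j$ run over the blocks with $j>\sqrt L$. Within block $j$ we write $B_x=B_N(x)$, we let $a_x$ be its $k\times k$ corner, and we let $P$ be the projection on the first $k$ coordinates.

\emph{Step 1: linearisation.} Write $\log|\det(1-a_x)|=l_j(x)+r_j(x)$, where $l_j(x)=-\Re\Tr a_x$. Then $Y_L=\sum_j(l_j+r_j)$. The variable $r_j(x)$ is centred by phase invariance, and its gradient on $U(N)$ is at most $\|a_x\|_2\|(1-a_x)^{-1}\|$. So \eqref{eq:corner} and \eqref{eq:ibp} give $r_j=O_N(1/j)$. For fixed $x$ the $r_j(x)$ are independent. Hence $\sum_{m<j\le2m}r_j=O_N(m^{-1/2})$, where now $N=\min(4m^2,n)$. Summing Lemma \ref{lem:gibbs} over dyadic $m$ gives $[\![\sum_jr_j]\!]\le CL^{-1/5}$.

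\emph{Step 2: integration by parts.} Condition on $\F_N$, on $W$ and on the Gaussian fields. Then $l_j(x)$ is a linear function of the Haar matrix $V$. The vector field $N^{-1}\nabla l_j(x)$, which we denote by $\partial_{j,x}$, acts on all the matrices at level $N$ by
\begin{equation}\label{eq:field}
\partial_{j,x}B_y=-\frac1{2N}(PB_x^*-B_xP)B_y .
\end{equation}
Apply \eqref{eq:ibp} with $F=e^{\gamma H(x)}e^{-Z}$ and integrate over $x$. This gives
\begin{equation}\label{eq:stein}
\E[Ze^{-Z}\langle l_j\rangle]=\mathcal I\big(\partial_{j,x}H(y)\big).
\end{equation}
To justify this, note that $H(y)$ is bounded above, and is smooth in $V$ unless $B_y$ fixes a nonzero vector supported on the first $N-L_0$ coordinates. That set has codimension $2L_0+1$, and the gradient is in $L^2$, uniformly in $y$, by \eqref{eq:sphere}. So $F\in W^{1,2}$.

\emph{Step 3: the response within the block.} Let $\kappa_j=\Gamma_{N'}-\Gamma_N$. By \eqref{eq:Gamma}, $\kappa_j=\frac k{2N}q_N+O(j^{-2})$ and $|\kappa_j|\le C/j$. Let $E$ be the $k\times k$ corner of $B_x^*B_y$. Then $\|E\|_2\le\sqrt k$, and \eqref{eq:ibp} applied to $W$ gives $\Tr E=k\tau_N+O_N(1)$. With \eqref{eq:corner}, we get
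\begin{equation}\label{eq:direct}
\partial_{j,x}\log\det(1-a_y)=\frac1{2N}\Tr\big[(1-a_y)^{-1}(E-a_xa_y)\big]=\kappa_j+\eps_j+O_N(j^{-3/2}),
\end{equation}
where $\eps_j=\frac k{2N}(\tau_N-q_N)$. Applying Lemma \ref{lem:gibbs} to each term in Lemma \ref{lem:overlap} gives $[\![\tau_N-q_N]\!]\le CN^{-49/100}$. Hence $[\![\eps_j]\!]\le Cj^{-3/2}$.

\emph{Step 4: the response below the block.} The part of $H(y)-\sin\alpha\,G_L(y)$ coming from levels at most $N$ is a fixed function of $B_N(y)$. Let $\mathcal D_N[M]$ be its derivative under the variation $B_N(y)e^{isM}$. It is a sum of the $d_\ell$, $L_0<\ell\le N$, with coefficients $1$ or $\cos\alpha$, plus a term bounded by $C\|M_{L_0}\|_2$. So for an equivariant pair, Lemma \ref{lem:tangent} and Burkholder's inequality give
\begin{equation}\label{eq:D}
\mathcal D_N[M]=O_N(\|M\|_*).
\end{equation}
Put $\rho_N(y)=\mathcal D_N[1/N]$. Then $\rho_N=O_N(1)$, and $\rho_N-\rho_{N'}=O_N(j^{-3/2})$ by Lemma \ref{lem:rot}. Lemma \ref{lem:gibbs} and telescoping give
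\begin{equation}\label{eq:rho}
[\![\rho_{N'}]\!]\le Cj^{1/50},\qquad [\![\rho_{N'}-\rho_n]\!]\le Cj^{-2/5}.
\end{equation}

Now write \eqref{eq:field} as $iB_yM$. Then $\|M\|_2\le\sqrt k/N$ and $|\Tr M|\le|\Tr a_x|/N$. The action of $U(N')^2$ conjugates $M$ by $1\oplus W$, because $1\oplus V$ and $1\oplus W$ act trivially on the range of $P$. So $(B_{N'}(y),M')$ is equivariant at level $N'$. By \eqref{eq:tangent}, \eqref{eq:corner} and \eqref{eq:direct},
\[
\|M'\|_2=O_N(j^{-3/2}),\qquad \Tr M'=-2\Im(\kappa_j+\eps_j)+O_N(j^{-3/2}).
\]
The scalar part of $M'$ contributes $(\Tr M')\rho_{N'}$ to $\mathcal D_{N'}[M']$. By \eqref{eq:D}, the traceless part contributes $O_N(j^{-3/2})$. Altogether,
\[
\partial_{j,x}H(y)=\cos\alpha\,\Re(\kappa_j+\eps_j)-2\Im(\kappa_j+\eps_j)\,\rho_{N'}(y)+O_N(j^{-3/2}).
\]
Sum over $j$, using $\sum_j\kappa_j=\Gamma_L$, Lemma \ref{lem:gibbs}, \eqref{eq:rho} and the Cauchy--Schwarz inequality. We obtain
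\begin{equation}\label{eq:sum}
\sum_j\mathcal I\big(\partial_{j,x}H(y)\big)=\cos\alpha\,\mathcal I(\Re\Gamma_L)-2\,\mathcal I\big(\Im\Gamma_L(x,y)\,\rho_n(y)\big)+O(L^{-1/5}).
\end{equation}

\emph{Step 5: the displacement term.} The kernel $\Im\Gamma_L\,\rho_n$ is not small. It describes a displacement of the microscopic field in the angular direction, since
\[
\rho_n(y)=-n^{-1}\partial_{\theta'}\big(H(y)-\sin\alpha\,G_L(y)\big).
\]
We have $\Im\Gamma_L(x,x)=0$, $|\Im\Gamma_L|\le1$ and $|\partial_{\theta'}\Gamma_L|\le n/L$. Integration by parts around the circle gives
\[
\big\langle\Im\Gamma_L\;n^{-1}\partial_{\theta'}H(y)\big\rangle=-\frac1{\gamma n}\big\langle\partial_{\theta'}\Im\Gamma_L+\Im\Gamma_L\,\partial_{\theta'}\log f(y)\big\rangle=O(1/L),
\]
with a deterministic bound. Finally, $n^{-1}\partial_\theta(G_{N'}-G_N)$ is centred Gaussian, independent of $\F_N$, with variance at most $N'^{-2}$. So $[\![n^{-1}\partial_\theta G_L]\!]\le CL^{-1/5}$ by Lemma \ref{lem:gibbs}. The second term on the right of \eqref{eq:sum} is therefore $O(L^{-1/5})$. Together with Step 1 and \eqref{eq:stein}, this proves \eqref{eq:goal}.
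\end{proof}

\section{The microscopic field}\label{sec:local}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Let $\psi_n$ be a fixed Lipschitz function of $B_L(x_1/n),\dots,B_L(x_m/n)$. By stationarity we may assume that the $x_j$ have nonnegative time coordinates. It suffices to show that $\E\psi_n$ converges and that, for every $s>0$,
\begin{equation}\label{eq:mix}
\E[\psi_n\mid U_t,\ t\le-s]-\E\psi_n\longrightarrow0\quad\text{in }L^1 .
\end{equation}
Successive conditioning, and invariance under time shifts and rotations, then give the independence statement.

\emph{Step 1: linearisation.} For $x=(t,\theta)$ among the $x_j$, let $g_\ell=B_\ell(0)^*B_\ell(x/n)$ and $\Delta_\ell=g_\ell-1$. Let $M_\ell$ be the matrices of Lemma \ref{lem:tangent} for the pair $(U_0,\Delta_n)$, and let $\Ec_\ell=\Delta_\ell-M_\ell$. Since $\|\Delta_n\|_2^2=-2\Re\Tr\Delta_n$, the sequence $\|\Delta_n\|_*$ is tight by \eqref{eq:trace}. By Lemma \ref{lem:tangent} and the maximal inequality for supermartingales, so is $\max_{\ell\ge L}\|M_\ell\|_*$. We claim that
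\begin{equation}\label{eq:lin}
\|\Ec_N\|_*\to0\quad\text{in probability as }N\to\infty,\text{ uniformly in }n\ge N .
\end{equation}

Use the notation $e,v,R$ from the proof of Lemma \ref{lem:tangent}, with $B=B_\ell(0)$. The identity $\Psi=e^*BJ(B)$, applied to $B$ and to $Bg_\ell$, gives $J(Bg_\ell)=J_\ell+ev^*\Delta_\ell J_\ell/(1-v^*g_\ell e)$. So by \eqref{eq:diff},
\[
\Ec_{\ell-1}=J_\ell^*(\Ec_\ell+\Theta)J_\ell,\qquad \Theta=\frac{\Delta_\ell\,ev^*\Delta_\ell}{1-v^*g_\ell e}.
\]
Suppose that $\|M_\ell\|_*\le A$ and $\|\Ec_\ell\|_*\le1$. The matrix $\Theta$ has rank one. By \eqref{eq:sphere}, $\|\Theta\|_2$ and $\Tr\Ec_\ell R$ are $O_\ell(1/\ell)$, $\Tr\Theta R=O_\ell(\ell^{-2})$, and $\|\Ec_\ell R\|_2$ and $\|R\Ec_\ell\|_2$ are $O_\ell(\ell^{-1/2})$. Therefore
\[
\|\Ec_{\ell-1}\|_*^2=\|J_\ell^*\Ec_\ell J_\ell\|_*^2+2\Re\big(\Tr\Ec_\ell^*\Theta+\overline{\Tr\Ec_\ell}\,\Tr\Theta\big)+O_\ell(\ell^{-3/2}).
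\]
The middle term is centred, by averaging over the phase of $v$. With Lemma \ref{lem:tangent}, this gives $\E[\|\Ec_{\ell-1}\|_*^2\mid\F_\ell]\le\|\Ec_\ell\|_*^2+C_A\ell^{-3/2}$. Start from $\Ec_n=0$ and stop when one of the two assumed bounds fails. The stopped process has second moment at most $C_AN^{-1/2}$ at level $N$. Letting $N\to\infty$ and then $A\to\infty$ proves \eqref{eq:lin}.

\emph{Step 2: the linearised matrices.} Fix $N$. The matrix $J=J_n\cdots J_{N+1}$ depends only on $U_0$. Write $J=\mathcal W(nQ)^{1/2}$, with $\mathcal W$ an isometry and $Q=J^*J/n$. Then
\[
M_N=Q^{1/2}\mathcal H_nQ^{1/2},\qquad \mathcal H_n=n\mathcal W^*\Delta_n\mathcal W .
\]
Up to normalisation, $Q$ is the Wigner--Smith matrix, and this factorisation is familiar in scattering theory \cite{BFB}.

The increments of $U$ are independent of the past and invariant under conjugation. So, jointly for the points $x_j$, the matrices $\mathcal H_n$ are independent of $(U_t)_{t\le0}$ and have the law of the $N\times N$ corners of $n\Delta_n$. By the stochastic differential equation, the entries of $n\Delta_n-(\sqrt2\,n\beta_{t/n}-t-i\theta)$ are $O(n^{-1/2})$ in $L^2$. The law of the corner of $(n\beta_{t/n})_{t\ge0}$ does not depend on $n$. Hence the $\mathcal H_n$ converge jointly to Gaussian matrices $\mathcal H$.

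The matrix $Q$ is the image at level $N$ of the variation $1/n$ at level $n$. For a perfect square $N_1>N$, let $Q_1$ be the image of the variation $1/N_1$ at level $N_1$. It is a fixed function of $B_{N_1}(0)$. By Lemmas \ref{lem:tangent} and \ref{lem:rot}, $\E\|Q-Q_1\|_*\le CN_1^{-1/4}$. So
\[
\Ec=\Delta_N-Q_1^{1/2}\mathcal H_nQ_1^{1/2}
\]
satisfies $\|\Ec\|_*\to0$ in probability as $n$, $N_1$ and $N$ tend to infinity, in this order.

\emph{Step 3: return to level $L$.} Let $\tilde g$ be the unitary polar factor of $g_N-\Ec=1+Q_1^{1/2}\mathcal H_nQ_1^{1/2}$, or the identity if this matrix is singular. When $\|\Ec\|_2\le\frac14$, we have $\tilde g=g_Ne^{iM}$ with $\|M\|_2\le C\|\Ec\|_2$ and $\Tr M=\Im\Tr\log(1-g_N^*\Ec)$. Thus $\|M\|_*\le C(1+\|\Delta_N\|_2)\|\Ec\|_*$. For each $s\in[0,1]$, the pair $(B_N(x/n)e^{isM},M)$ is equivariant at level $N$. Integrating Lemma \ref{lem:tangent} over $s$ gives
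\[
\E\big[\|S_L(B_N(0)\tilde g)-B_L(x/n)\|_2\mid\F_N\big]\le C\|M\|_* ,
\]
with $C$ independent of $N$.

So for each $\eps>0$ there are $N$ and $N_1$ such that, for large $n$, $\psi_n$ is within $\eps$ in $L^1$ of a fixed bounded function of $B_{N_1}(0)$ and the matrices $\mathcal H_n$. This function is almost surely continuous under the limit law. Indeed, $1+Q_1^{1/2}\mathcal HQ_1^{1/2}$ is almost surely invertible, and $B_N(0)\tilde g$ is Haar distributed because the action of $V$ fixes $Q_1$. Consequently there is a bounded function $\chi$ on $U(N_1)$ with
\[
\limsup_{n\to\infty}\E\big|\E[\psi_n\mid U_t,\ t\le0]-\chi(B_{N_1}(0))\big|\le\eps .
\]
Since $B_{N_1}(0)$ is Haar distributed, $\E\psi_n$ converges. Moreover it suffices to prove \eqref{eq:mix} for $\chi_n(U_0)=\chi(S_{N_1}U_0)$, with $\chi$ continuous, real and centred.

\emph{Step 4: mixing.} We first show that
\begin{equation}\label{eq:space}
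\E[\chi_n(U_0)\chi_n(e^{-i\theta}U_0)]\to0\qquad\text{for }0<\theta<2\pi .
\end{equation}
The Cayley transform $i(1+S)(1-S)^{-1}$ of $S=S_{N_1}(e^{-i\theta}U_0)$ is a corner of that of $e^{-i\theta}U_0$. The eigenvector matrix of $U_0$ is Haar distributed and independent of the eigenangles $\theta_j$. So, up to multiplication on both sides by a matrix tending to the identity in probability, this corner equals
\[
-\frac1n\sum_j\cot\Big(\frac{\theta_j-\theta}2\Big)\zeta_j\zeta_j^*,
\]
with independent standard complex Gaussian vectors $\zeta_j\in\mathbb C^{N_1}$. The eigenangles are determinantal with Hermitian kernel, so $\mathrm{Var}\sum_jF(\theta_j)\le\frac n{2\pi}\int F^2$. As the cotangent is odd, the terms with $\theta_j$ at distance more than $A/n$ from $\theta$ contribute $O(A^{-1/2})$ in $L^2$. The rescaled eigenangles near $0$ and near $\theta$ converge to independent sine processes, because the rescaled kernel between the two windows is $O(1/n)$. This proves \eqref{eq:space}.

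The rotations $U\mapsto e^{-i\theta}U$ act on each isotypic component by a single character. So the squared norm of the projection of $\chi_n$ on any one component is at most the average over $\theta$ of the modulus of \eqref{eq:space}, which tends to $0$. By \eqref{eq:casimir}, $c_\lambda\le A$ forces $\sum_j\min(j,n-j)(\lambda_j-\lambda_{j+1})\le2A$ and $\min_j\lambda_j^2\le A$. The number of such $\lambda$ is thus bounded uniformly in $n$. Hence
\[
\limsup_{n\to\infty}\big\|\E[\chi_n(U_0)\mid U_{-s}]\big\|_{L^2}\le e^{-As}\|\chi\|_\infty
\]
for every $A$, and \eqref{eq:mix} follows.
\end{proof}

\section{The Gaussian field with an independent microscopic perturbation}\label{sec:gauss}

We compare $G_L$ with a discrete free field whose covariance agrees with it at microscopic and at macroscopic distances. This follows an idea of Ding, Roy and Zeitouni \cite{DRZ}. The continuous corrections in Step 1 are as in \cite{JSW}.

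\begin{proof}[Proof of Proposition \ref{prop:gauss}]
All auxiliary fields below are independent of each other and of $D$. Constants may depend on $L$.

\emph{Step 1: cutting the cylinder.} Let $\Sigma=[0,T]\times[\eta,2\pi-\eta]$, and let the disc $\D$ contain $\Sigma$. The covariance of $h$ equals
\[
\tfrac14|t-t'|-\tfrac12\log\big|2\sinh\tfrac12\big(t-t'+i(\theta-\theta')\big)\big| .
\]
Near $\Sigma$, it differs from the covariance of $h^\D$ by $-\frac12\min(t+1,t'+1)$ plus a smooth symmetric kernel. By Fourier expansion and polarisation, a smooth symmetric kernel is a difference of covariances of continuous Gaussian fields. So there are continuous centred Gaussian fields $F_1,F_2$ such that $h+F_1$ and $h^\D+F_2$ have the same law near $\Sigma$. By \eqref{eq:crit}, on $\Sigma$,
\[
\mathcal N:=e^{\gamma_cF_1}\M\overset{d}=e^{\gamma_cF_2}\M^\D .
\]

\emph{Step 2: a reference field.} Let $A$ be large, $\bar n=\lfloor n/A\rfloor$ and $A'=c_0A$. The constant $c_0$ and an offset $o\in[0,1]^2$ will be chosen in Step 3. Let $G'$ be a copy of $G_L-G_{A'}$, and put
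\[
\tilde G(x)=\varphi^{\bar n}_{\lfloor\bar nx-o\rfloor}+G'(x)+F_2(x).
\]
We claim that $\mu[D+\tilde G]$ freezes over $\mathcal N$ on $\Sigma$, for any sequence of offsets.

Let $\omega_z$ be $n^2$ times the integral of $e^{\gamma(D+G')}$ over the cell $\{x:\lfloor\bar nx-o\rfloor=z\}$. The covariance of $G'$ converges at scale $1/n$ and tends to $0$ at macroscopic distances. So $D+G'$ has the two properties stated in Proposition \ref{prop:local}. They pass to the array $(\omega_z)$: the integrand has bounded second moments, so its integral is approximated in $L^2$, uniformly in $n$, by an average over finitely many independent uniform points.

Apply Theorem \ref{thm:BL}, noting that $m_{\bar n}-m_n$ converges. Since $\E\omega_z$ is bounded, we may keep only bounded neighbourhoods of finitely many local maxima, at a cost which is small in probability. The limit points $x_j$ avoid $\partial\Sigma$. They have distinct time coordinates, because $\M^\D$ has no atoms and its law is invariant under rotations of $\D$. Hence $\mu[D+\tilde G]$ converges to a constant multiple of
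\[
\sum_{j:\,x_j\in\Sigma}e^{\gamma(y_j+F_2(x_j))}\,\Xi_j\,\delta_{x_j},\qquad \Xi_j=\sum_we^{-\gamma\phi_j(w)}\omega^j_w,
\]
where the $\omega^j$ are independent copies of the limiting array. The $\Xi_j$ are positive, independent and identically distributed. The finiteness in Theorem \ref{thm:BL} forces $\sum_we^{-\gamma\phi_j(w)}$ to have a finite moment of order $\gamma_c/\gamma$, and by Jensen's inequality so does $\Xi_j$. The Laplace functional of a Poisson process now gives the claim.

\emph{Step 3: comparison.} Let $\Delta$ be the covariance of $G_L+F_1$ minus that of $\tilde G$. We use the standard asymptotics of the discrete Green function \cite{Biskup}, which hold uniformly on $\Sigma$. The covariance of $\varphi^N$ at $Nx$ and $Ny$ is $-\frac12\log(|x-y|+1/N)+O(1)$. Away from the diagonal it converges to the covariance of $h^\D$. On the diagonal it is $\frac12\log(N\,\mathrm{rad}(x))+c_1+o(1)$, where $\mathrm{rad}$ is the conformal radius and $c_1$ is a constant.

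By Step 1, $\E F_1(x)^2-\E F_2(x)^2=\frac12\log\mathrm{rad}(x)$. Choose $c_0=e^{-2c_1}$. Then $\Delta(x,x)\to0$ as $n\to\infty$, and $\Delta$ is bounded uniformly in $A$. Moreover $|\Delta(x,y)|\le CA^{-1/2}+o(1)$ outside the set $\mathcal B$ of pairs for which
\[
\sqrt A/n<|x-y|<1/\sqrt A,\qquad\text{or}\qquad|x-y|\le\sqrt A/n\ \text{ and $x,y$ lie in different cells.}
\]

For a field $G$, let $\langle\cdot\rangle_G$ be the average over independent points of $\Sigma$ with density proportional to $e^{\gamma G}$. Let $G^0(x)=\varphi^n_{\lfloor nx\rfloor}$. Under $\E\langle\cdot\rangle_{G^0}$, the first part of $\mathcal B$ has vanishing mass as $n\to\infty$ and then $A\to\infty$, by Theorem \ref{thm:BL}. The second part has mass $O(A^{-1/2})$ on average over the offset, and we choose an offset with this property.

These bounds extend to other fields. Interpolate linearly between two Gaussian covariances which differ by at most $b$. Gaussian integration by parts expresses the derivative of $\E\langle1_{\mathcal B}\rangle$ as $\frac12\gamma^2\E\langle1_{\mathcal B}(x_1,x_2)\,\xi\rangle$, where $\xi$ is a fixed linear combination of values of the covariance difference at four independent points, and $|\xi|\le20b$. By Gronwall's lemma, $\E\langle1_{\mathcal B}\rangle$ changes by a factor at most $e^{10\gamma^2b}$.

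Now let $G^{(s)}=\sqrt s\,(G_L+F_1)+\sqrt{1-s}\,\tilde G$. Its covariance is within a constant of that of $G^0$, uniformly in $s$ and $A$. So $\E\langle1_{\mathcal B}\rangle_{G^{(s)}}\to0$ in the same double limit, uniformly in $s$. Since $D$ is bounded above,
\[
\langle1_{\mathcal B}\rangle_{D+G^{(s)}}\le C\langle1_{\mathcal B}\rangle_{G^{(s)}}\exp\big(-2\gamma\langle D\rangle_{G^{(s)}}\big),
\]
and $\E|\langle D\rangle_{G^{(s)}}|\le C$ by independence. The left side is at most $1$, so its expectation also tends to $0$, uniformly in $s$. One more Gaussian integration by parts gives, uniformly in $\lambda$,
\[
\Big|\frac d{ds}\E e^{-\lambda\mu[D+G^{(s)}](f)}\Big|\le C_f\,\E\big\langle|\Delta(x,x)|+|\Delta(x,y)|\big\rangle_{D+G^{(s)}}\longrightarrow0 .
\]
By Step 2 and Lemma \ref{lem:closure} with $A\to\infty$, the sequence $e^{\gamma F_1}\mu[D+G_L]$ freezes over $\mathcal N$ on $\Sigma$, with some constant $c$.

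\emph{Step 4: removing $F_1$ and the cut.} Let $\mu$ be the random measure on $\Sigma$ with Laplace functional $\E\exp(-c\M(f^{\gamma_c/\gamma}))$. By Step 3 the sequence $\mu[D+G_L]$ is tight on $\Sigma$, and any limit point $\mu'$ satisfies $e^{\gamma F_1}\mu'\overset d=e^{\gamma F_1}\mu$, with $F_1$ independent of $\mu$ and $\mu'$.

Let $l$ be a finite linear combination of values of $F_1$, and put $v(x)=\E[lF_1(x)]$. For bounded measurable $\Phi$, the Cameron--Martin formula gives
\[
\E\big[e^l\,\Phi(e^{\gamma F_1}\mu')\big]=\E e^l\;\E\Phi\big(e^{\gamma v}e^{\gamma F_1}\mu'\big),
\]
and likewise for $\mu$. So $(F_1,e^{\gamma F_1}\mu')$ and $(F_1,e^{\gamma F_1}\mu)$ have the same law, and hence $\mu'\overset d=\mu$.

Test functions supported in a smaller rectangle show that $c$ does not depend on $\eta$. By rotation invariance, the expected proportion of the mass of $\mu[D+G_L]$ in $\Omega\setminus\Sigma$ is $\eta/\pi$. Also $\M(\Omega\setminus\Sigma)\to0$ as $\eta\to0$. Letting $\eta\to0$ completes the proof.
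\end{proof}

\end{document}
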